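\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem*{example}{Example}

\begin{document}
\title{Popularity in location games: a short proof of the\\ prices of anarchy and stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fournier and Schr\"oder consider two firms that choose locations on a segment, facing uniformly distributed consumers whose utility is linear in distance and in market share. They describe the Nash equilibria for optimistic, neutral and pessimistic firms and, when equilibria exist, compute the exact price of anarchy and price of stability. For pessimistic firms, each of these two ratios is obtained from fifteen constrained optimization problems. We give a self-contained proof of the same results, over the whole range of parameters, without these problems. The worst equilibrium is found by comparing each consumer's choice with the larger firm. The best one is found by bounding welfare by an affine function of the sum of squared market shares.
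\end{abstract}

\section{Introduction}

A buyer may accept a product that suits her less well because many other people use it, and a voter may do the same with a candidate. \citet{FS} add this taste for popularity to the duopoly of \citet{Hotelling} and \citet{Downs}, and determine how much consumers lose when the firms choose their positions selfishly. The answer is an explicit piecewise formula, reached by enumerating equilibrium configurations. The purpose of this paper is to show that the enumeration is unnecessary.

\medskip\noindent
\textbf{The model.} Two firms locate at $x_1,x_2\in[0,1]$ and obtain market shares $s_1,s_2$. Consumers are uniform on $[0,1]$. A customer of firm $i$ receives a base utility $\theta\geq1$, pays her distance to $x_i$, and gains $as_i$, where $a\in(0,1)$. Several divisions of the market may be self-fulfilling at the same locations. A firm that considers moving evaluates the move by the best of these divisions if it is optimistic, by their mean if it is neutral, and by the worst if it is pessimistic.

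\medskip\noindent
\textbf{Results.} We reprove the characterization of pure Nash equilibria for the three behaviors, and the formulas for the price of anarchy and the price of stability. Statements 3.3--3.6 and 4.1--4.6 below are due to \citet{FS} and carry the same numbers as there. The two that they single out as their main findings are Theorems \ref{th:poa} and \ref{th:pos}, on pessimistic firms.

Their proof crosses three regions for the locations with five types of market equilibrium. This gives fifteen programs for the worst equilibrium, fifteen for the best one, and fifteen for the largest gap between market shares. Five of these programs are displayed with their solutions, and the rest are described as similar. We know of no other proof.

Our starting point is to write the condition that no pessimistic firm wants to move as one constraint for each firm:
\[
(1-a)s_i\ \leq\ x_i\ \leq\ 1-(1-a)s_i .
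\]
Both welfare bounds follow from it, whatever the type of the market equilibrium.
\begin{itemize}
\item The larger firm lies within $a/2$ of the center, and every consumer is free to buy from it. This gives the exact welfare of the worst equilibrium.
\item For $a\leq\frac12$, the constraint keeps each firm on the inner side of the midpoint of its clientele. Given the shares, welfare is therefore highest when both firms are as far out as the constraint allows. That outcome is itself an equilibrium, and its welfare is
\[
\theta+\left(\tfrac12-(1-a)^2\right)(s_1^2+s_2^2).
\]
The sign of the coefficient selects the best equilibrium, which explains the threshold $1-1/\sqrt2$ in the price of stability. For $a>\frac12$, a social optimum is an equilibrium.
\end{itemize}
A reader interested only in pessimistic firms needs Propositions \ref{pr:market} and \ref{pr:pess} and Sections \ref{se:opt} and \ref{se:pess}.

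\medskip\noindent
\textbf{Related literature.} Besides the model and the statements, we take from \citet{FS} the extremal outcomes and the deviations used in Section \ref{se:NE}. In particular, Proposition \ref{pr:pess} is their characterization written symmetrically, and the treatment of neutral firms uses their mirror deviation and their pairing of market equilibria. These arguments are given in full so that nothing has to be quoted. Our contribution is the derivation of Propositions \ref{pr:gap}, \ref{pr:worst} and \ref{pr:best}, which replaces the three enumerations.

The two efficiency ratios come from \citet{KP} and \citet{ADKTWR}; \citet{FSc} study them in location games without externalities. We use two familiar devices from this literature. One is to compare each agent's equilibrium choice with a fixed alternative and to sum the resulting inequalities, as in \citet{CSS} and \citet{R}. The other is that a clientele of mass $s$ incurs a travel cost of at least $s^2/4$. This is used, for instance, in Lemma 3.1 of \citet{ALP}, whose clients are attracted by the number of facilities at a location.

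Consumption externalities appear in earlier spatial models. \citet{GST} treat conformity and vanity under price competition, while \citet{Kohlberg} and \citet{PSV} treat location choice under congestion.

\section{The model}

Fix $a\in(0,1)$ and $\theta\geq1$, and write
\[
b=1-a.
\]
An \emph{outcome} is a quadruple $(x_1,x_2,s_1,s_2)$ with $0\leq x_1\leq x_2\leq1$, $s_1,s_2\geq0$ and $s_1+s_2=1$. Firm 1 serves the consumers to the left of $s_1$, and firm 2 serves the others. The payoff of firm $i$ is $s_i$. Consumer $v\in[0,1]$ values firm $i$ at
\[
u_v^i=\theta+as_i-|v-x_i|.
\]

\begin{definition}[Market equilibrium]
An outcome is a market equilibrium if $u_v^1\geq u_v^2$ whenever $v<s_1$, and $u_v^1\leq u_v^2$ whenever $v>s_1$. For given locations, $E$ denotes the set of values of $s_1$ with this property.
\end{definition}

\begin{example}
Let $a=\frac13$ and $(x_1,x_2)=(\frac16,\frac12)$. With shares $(\frac14,\frac34)$, consumer $\frac14$ gets utility $\theta$ from either firm, and the outcome is a market equilibrium. Either firm could also hold the whole market, since its advantage of $\frac13$ in popularity would make up for any difference in distance.
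\end{example}

\begin{definition}[Behaviors and Nash equilibrium]
Suppose that a firm moves to a new location, and consider its shares in the market equilibria of the new pair of locations. The firm anticipates the largest of these shares if it is \textbf{optimistic}, their arithmetic mean if it is \textbf{neutral}, and the smallest if it is \textbf{pessimistic}. For a behavior common to both firms, a Nash equilibrium (NE) is a market equilibrium in which neither firm anticipates more than its current share from any move.
\end{definition}

If a firm moves past its rival, the labels are exchanged. The \emph{reflection} $(x_1,x_2,s_1,s_2)\mapsto(1-x_2,1-x_1,s_2,s_1)$ preserves market equilibria, and hence NE.

\section{Characterization of Nash equilibria}\label{se:NE}

\subsection{Market equilibria}

Fix $x_1\leq x_2$ and put
\[
d=x_2-x_1,\qquad \ell=\frac12-\frac d{2a},\qquad m=\frac{x_1+x_2-a}{2b},\qquad r=\frac12+\frac d{2a}.
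\]
When $s_1=s$, the advantage of firm 1 in the eyes of consumer $s$ is
\begin{equation}\label{eq:g}
g(s)=a(2s-1)+|s-x_2|-|s-x_1|=
\begin{cases}
2a(s-\ell)&\text{on }[0,x_1],\\
2b(m-s)&\text{on }[x_1,x_2],\\
2a(s-r)&\text{on }[x_2,1].
\end{cases}
\end{equation}

\begin{proposition}\label{pr:market}
If $d>a$, then $E=\{m\}$. If $d\leq a$, then $E$ consists of $0$, $1$ and the zeros of $g$ in $[0,1]$. In particular, $E$ is finite and nonempty.
\end{proposition}

\begin{proof}
When $s_1=s$, the difference $u_v^1-u_v^2$ is continuous and nonincreasing in $v$. It runs from $a(2s-1)+d$ at $v=0$ to $a(2s-1)-d$ at $v=1$. Thus $s\in(0,1)$ belongs to $E$ exactly when $g(s)=0$, and each of $0$ and $1$ belongs to $E$ exactly when $d\leq a$. If $d>a$, then $\ell<0$ and $r>1$. So $g$ is positive on $[0,x_1]$ and negative on $[x_2,1]$, and it has exactly one zero, namely $m$.
\end{proof}

The following consequence is needed only for neutral firms.

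\begin{corollary}\label{co:mean}
If $g(x_1)\geq0\geq g(x_2)$ and $x_1+x_2\leq1$, the mean of $E$ is at most $\frac12$. If $g(x_1)>0>g(x_2)$ and $x_1+x_2>1$, it exceeds $\frac12$.
\end{corollary}

\begin{proof}
We have $m-\frac12=(x_1+x_2-1)/(2b)$, which settles the case $d>a$. If $d\leq a$, then \eqref{eq:g} gives $0\leq\ell\leq x_1\leq m\leq x_2\leq r\leq1$. So $E=\{0,\ell,r,1\}\cup\{m\}$, and the first set is symmetric about $\frac12$. Adjoining $m\leq\frac12$ cannot raise its mean. Under the strict hypotheses, $\ell<m<r$, so $m>\frac12$ is a new element and raises the mean.
\end{proof}

\subsection{Optimistic firms}

\begin{proposition}
The game with optimistic firms has no NE.
\end{proposition}

\begin{proof}
Some firm has a share below $1$. By Proposition \ref{pr:market}, it anticipates the whole market at any new location within distance $a$ of its rival.
\end{proof}

\subsection{Neutral firms}

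\begin{proposition}\label{pr:neutral}
With neutral firms, $(\frac12,\frac12,\frac12,\frac12)$ is the only NE if $a\leq\frac12$, and no NE exists if $a>\frac12$.
\end{proposition}

\begin{proof}
A firm whose rival is at $z\neq\frac12$ has a move worth more than $\frac12$. Indeed, assume by reflection that $z>\frac12$. For the locations $(1-z,z)$ we have $g(x_1)=-g(x_2)=b(2z-1)>0$. These signs persist for all $x_1$ slightly above $1-z$, and Corollary \ref{co:mean} applies.

Hence, in an NE, a firm that is off center has a share below $\frac12$. Its rival has a share above $\frac12$ and must be at the center. But the first firm could then join its rival and anticipate $\frac12$, because $E=\{0,\frac12,1\}$ when $d=0$. So both firms are at the center. A firm with share $0$ would gain from a small move, after which the whole market is one of its finitely many possible shares. The only candidate is therefore $(\frac12,\frac12,\frac12,\frac12)$.

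By reflection, it suffices to test moves of firm 1 to $\frac12-d$ with $0<d\leq\frac12$. Then $g(x_1)=(1-2a)d$ and $g(x_2)=-d$. If $a\leq\frac12$, Corollary \ref{co:mean} shows that no such move is profitable. If $a>\frac12$, then $d<a$ and $g<0$ on $[0,x_2]$. So $E=\{0,r,1\}$, whose mean exceeds $\frac12$.
\end{proof}

\subsection{Pessimistic firms}

\begin{proposition}\label{pr:pess}
With pessimistic firms, a market equilibrium is an NE if and only if
\begin{equation}\label{eq:NE}
bs_i\ \leq\ x_i\ \leq\ 1-bs_i\qquad\text{for }i=1,2.
\end{equation}
\end{proposition}

\begin{proof}
Let the rival of firm $i$, whose current share is $1-s_i$, move to $z$, and apply Proposition \ref{pr:market}. If $|z-x_i|\leq a$, it anticipates $0$. If $0\leq z<x_i-a$, it anticipates $(z+x_i-a)/(2b)$, which increases to $(x_i-a)/b$ as $z\uparrow x_i-a$. So no move of the latter kind is profitable if and only if $(x_i-a)/b\leq1-s_i$, that is, $x_i\leq1-bs_i$. This equivalence also holds when $x_i\leq a$, since then there is no such move and the inequality is automatic. By reflection, no move to $z>x_i+a$ is profitable if and only if $x_i\geq bs_i$.
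\end{proof}

In words, the more customers a firm has, the closer to the center it must stand, or its rival will move to the side that it leaves open. Solved for $s_1$, condition \eqref{eq:NE} reads
\[
1-\frac{\min\{x_2,1-x_2\}}{1-a}\ \leq\ s_1\ \leq\ \frac{\min\{x_1,1-x_1\}}{1-a}.
\]
Resolving the two minima gives the three intervals stated by Fournier and Schr\"oder. We work only with the form \eqref{eq:NE}.

\begin{proposition}\label{pr:gap}
Every NE with pessimistic firms satisfies $x_2-x_1\leq a$ and $s_1,s_2\leq\frac1{2b}$. In particular, $|s_2-s_1|\leq\frac a{1-a}$.
\end{proposition}

\begin{proof}
By \eqref{eq:NE}, $x_2-x_1\leq1-bs_2-bs_1=a$ and $2bs_i\leq1$. Hence $|s_2-s_1|=2\max_is_i-1\leq\frac1b-1=\frac ab$.
\end{proof}

\section{Welfare analysis}

\subsection{Social welfare}\label{se:opt}

The welfare of an outcome is the total utility of consumers,
\[
W=\int_0^{s_1}u_v^1\,dv+\int_{s_1}^1u_v^2\,dv .
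\]
Let $W^*$ be its maximum over all outcomes. When NE exist, the price of anarchy and the price of stability are
\[
PoA(a,\theta)=\frac{W^*}{\min_{\mathrm{NE}}W},\qquad PoS(a,\theta)=\frac{W^*}{\max_{\mathrm{NE}}W}.
\]

Measure the location of each firm from its own end of the market: $y_1=x_1$ and $y_2=1-x_2$. Let
\[
H=s_1^2+s_2^2=\tfrac12+\tfrac12(s_2-s_1)^2
\]
be the Herfindahl index. Then
\[
W=\theta+aH-c(s_1,y_1)-c(s_2,y_2),\qquad\text{where } c(s,y)=\int_0^s|v-y|\,dv .
\]
As a function of $y\in\mathbb R$, the travel cost $c(s,y)$ is convex and symmetric about $s/2$. Therefore
\begin{equation}\label{eq:mono}
c(s,\cdot)\text{ is smallest at }s/2\text{ and is nondecreasing on }[s/2,\infty).
\end{equation}
For $\lambda\in[0,1]$, adding the areas of two triangles gives
\begin{equation}\label{eq:c}
c(s,\lambda s)=\frac{\lambda^2+(1-\lambda)^2}{2}\,s^2=\left(\tfrac14+\left(\lambda-\tfrac12\right)^2\right)s^2 .
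\end{equation}

\begin{proposition}[Social optimum]\label{pr:opt}
If $a\leq\frac14$, then $W^*=\theta-\frac18+\frac a2$, attained at $(\frac14,\frac34,\frac12,\frac12)$. If $a\geq\frac14$, then $W^*=\theta-\frac14+a$, attained whenever one firm is at $\frac12$ and serves everybody.
\end{proposition}

\begin{proof}
For given shares, \eqref{eq:mono} and \eqref{eq:c} show that the largest welfare is $\theta+(a-\frac14)H$, attained at $y_i=s_i/2$. The index $H$ ranges over $[\frac12,1]$, so we take $H=\frac12$ if $a\leq\frac14$ and $H=1$ if $a\geq\frac14$. The location of a firm without customers does not affect $W$.
\end{proof}

\subsection{Neutral firms}

\begin{proposition}\label{pr:neutralW}
With neutral firms and $a\leq\frac12$,
\[
PoA(a,\theta)=PoS(a,\theta)=\frac{W^*}{\theta-\frac14+\frac a2}=1+\frac{\max\{\frac18,\frac a2\}}{\theta-\frac14+\frac a2}.
\]
\end{proposition}

\begin{proof}
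The unique NE, given by Proposition \ref{pr:neutral}, has welfare $\theta+\frac a2-\frac14$. Now apply Proposition \ref{pr:opt}.
\end{proof}

This ratio decreases on $(0,\frac14]$ and increases on $[\frac14,\frac12]$.

\subsection{Pessimistic firms}\label{se:pess}

\subsubsection{Price of anarchy}

\begin{proposition}\label{pr:worst}
With pessimistic firms, the least welfare of an NE is $\theta-\frac{(1-a)^2}4$. It is attained at $x_1=x_2=\frac{1-a}2$ with equal shares.
\end{proposition}

\begin{proof}
In an NE, choose $i$ with $s_i\geq\frac12$. By \eqref{eq:NE}, $|x_i-\frac12|\leq\frac12-bs_i\leq\frac a2$. Each consumer likes her own firm at least as much as firm $i$. Using \eqref{eq:c} with $s=1$, we get
\[
W\ \geq\ \int_0^1u_v^i\,dv\ =\ \theta+as_i-\frac14-\Bigl(x_i-\frac12\Bigr)^2\ \geq\ \theta+\frac a2-\frac14-\frac{a^2}4\ =\ \theta-\frac{(1-a)^2}4 .
\]
At $(\frac b2,\frac b2,\frac12,\frac12)$, all consumers are indifferent and \eqref{eq:NE} holds. This outcome is thus an NE, and both inequalities are equalities there.
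\end{proof}

Dividing the optimum of Proposition \ref{pr:opt} by this value gives the first main result.

\begin{theorem}\label{th:poa}
With pessimistic firms, for all $a\in(0,1)$ and $\theta\geq1$,
\[
PoA(a,\theta)=
\begin{cases}
\dfrac{\theta-\frac18+\frac a2}{\theta-(1-a)^2/4}&\text{if }a\leq\frac14,\\[3ex]
\dfrac{\theta-\frac14+a}{\theta-(1-a)^2/4}&\text{if }a>\frac14 .
\end{cases}
\]
\end{theorem}

\subsubsection{Price of stability}

Let $a_0=1-\frac1{\sqrt2}=\frac{2-\sqrt2}2$, which lies between $\frac14$ and $\frac12$.

\begin{proposition}\label{pr:best}
With pessimistic firms, the following NE have the greatest welfare among all NE.\footnote{In Proposition 4.5 of \citet{FS}, the first value is printed without the denominator $4$. Their formula for the price of stability uses the value given here.}
\[
\begin{array}{c|c|c}
\text{range of }a&(x_1,x_2,s_1,s_2)&W\\ \hline
\rule{0pt}{4ex}a\leq a_0&\left(\frac{1-a}2,\frac{1+a}2,\frac12,\frac12\right)&\theta-\dfrac{1-4a+2a^2}4\\[2.5ex]
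a_0\leq a\leq\frac12&\left(\frac12-a,\frac12,\frac{1-2a}{2(1-a)},\frac1{2(1-a)}\right)&\theta-\dfrac{(1-4a+2a^2)(1-2a+2a^2)}{4(1-a)^2}\\[2.5ex]
a>\frac12&\left(0,\frac12,0,1\right)&\theta-\frac14+a
\end{array}
\]
\end{proposition}

\begin{proof}
If $a>\frac12$, the social optimum $(0,\frac12,0,1)$ has $d\leq a$ and satisfies \eqref{eq:NE}. It is an NE by Propositions \ref{pr:market} and \ref{pr:pess}.

Let $a\leq\frac12$. In any NE, condition \eqref{eq:NE} gives $s_i\leq\frac1{2b}$ and $y_i\geq bs_i\geq s_i/2$. By \eqref{eq:mono} and \eqref{eq:c}, $c(s_i,y_i)\geq c(s_i,bs_i)=\frac{a^2+b^2}2s_i^2$. Hence
\begin{equation}\label{eq:upper}
W\ \leq\ \theta+\Bigl(a-\frac{a^2+b^2}2\Bigr)H\ =\ \theta+\Bigl(\frac12-b^2\Bigr)H .
\end{equation}

Conversely, take any shares with $s_1,s_2\leq\frac1{2b}$, and set $x_1=bs_1$ and $x_2=1-bs_2$. Then $d=a$, condition \eqref{eq:NE} holds, and \eqref{eq:upper} is an equality. Consumer $s_1$ is at distance $as_i$ from firm $i$, so she gets utility $\theta$ from either firm. Thus $g(s_1)=0$, and the outcome is an NE by Propositions \ref{pr:market} and \ref{pr:pess}.

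It remains to maximize the right side of \eqref{eq:upper} over these shares. The coefficient $\frac12-b^2=-\frac12(1-4a+2a^2)$ has the sign of $a-a_0$. If $a\leq a_0$, we take equal shares, so that $H=\frac12$. If $a\geq a_0$, we take the most unequal shares allowed, $(s_1,s_2)=(\frac{1-2a}{2b},\frac1{2b})$, so that $H=\frac{1-2a+2a^2}{2b^2}$. These are the first two rows of the table.
\end{proof}

Concentration raises the benefit from popularity and also raises travel costs. For a planner the net effect is $(a-\frac14)H$. For $a\leq\frac12$, competition pushes the firms inward from the midpoints of their clienteles, which by \eqref{eq:c} costs at least a further $(\frac12-a)^2H$. This is why the switch to unequal shares is delayed from $\frac14$ to $a_0$.

Propositions \ref{pr:opt} and \ref{pr:best} give the second main result.

\begin{theorem}\label{th:pos}
With pessimistic firms, for all $a\in(0,1)$ and $\theta\geq1$,
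\[
PoS(a,\theta)=
\begin{cases}
\dfrac{\theta-\frac18+\frac a2}{\theta-(1-4a+2a^2)/4}&\text{if }a\leq\frac14,\\[3ex]
\dfrac{\theta-\frac14+a}{\theta-(1-4a+2a^2)/4}&\text{if }\frac14<a\leq a_0,\\[3ex]
\dfrac{\theta-\frac14+a}{\theta-(1-4a+2a^2)(1-2a+2a^2)/(4(1-a)^2)}&\text{if }a_0<a\leq\frac12,\\[3ex]
1&\text{if }a>\frac12 .
\end{cases}
\]
\end{theorem}

As Fournier and Schr\"oder observe, neither ratio is monotonic in $a$. The appendix checks this from the formulas.

\section{Appendix}

\noindent\textbf{Variation of the price of anarchy in Theorem \ref{th:poa}.}
By the quotient rule, the derivative in $a$ has the sign of $2a^2+(8\theta-1)a-1$ on $(0,\frac14)$, and the sign of $2a^2+(4\theta-1)(1+a)>0$ on $(\frac14,1)$. The first polynomial increases from $-1$ to $2\theta-\frac98>0$ on $[0,\frac14]$. The ratio is continuous at $\frac14$, so it decreases up to
\[
a^*=\frac{1-8\theta+\sqrt{64\theta^2-16\theta+9}}4
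\]
and increases afterwards.

\medskip\noindent\textbf{Variation of the price of stability in Theorem \ref{th:pos}.}
We have
\[
PoS=1+\frac{(1-2a)^2}{8\theta+2-4(1-a)^2}\quad\text{on }(0,\tfrac14],
\qquad
\frac1{PoS}=1-\frac{a^2}{2(\theta-\frac14+a)}\quad\text{on }[\tfrac14,a_0].
\]
So the ratio decreases on the first interval and increases on the second.

\end{document}
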